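\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Piv}{\mathrm{Piv}}
\newcommand{\bA}{\bar{A}}
\newcommand{\inner}[1]{\langle #1 \rangle}

\title{Convex Minimization with a Low-Rank Constraint:\\ The Exact Rank Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much rank an efficient algorithm needs in order to match the best rank-$k$ matrix on a smooth convex objective. For strongly convex objectives with condition number $\kappa$, the answer in the first-order oracle model is exactly $\lceil\kappa k\rceil$. A deterministic algorithm attains this rank at every accuracy, even if smoothness is known only along rank-one directions, and any smaller rank requires exponentially many queries. The best previous guarantee was $(2\kappa-1)k$, under a stronger smoothness assumption. The result follows from a sharp trade-off between rank and error, which also gives the optimal constant in the trace-norm bound of Shalev-Shwartz, Gonen and Shamir. When strong convexity holds only up to rank $s$, we show that rank $r\le s$ suffices if $\kappa/r+(\kappa-1)/s\le 1/k$, with smoothness measured along rank-two directions, and that this condition is asymptotically necessary.
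\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:prob}
\min_{A:\ \rank(A)\le k} R(A),
\end{equation}
where $R:\reals^{m\times n}\to\reals$ is convex and differentiable and $m\le n$. Since (\ref{eq:prob}) is hard in general, an algorithm is allowed to return a matrix $A$ of some larger rank $r$, and its value is compared with that of a competitor $\bA$. Shalev-Shwartz, Gonen and Shamir \cite{SGS} showed that if $R$ is $\beta$-smooth along rank-one directions, then their greedy algorithm GECO satisfies, for every $\bA$,
\begin{equation}\label{eq:geco}
R(A)\le R(\bA)+\frac{2\beta\|\bA\|_\tr^2}{(r+1)(1-\tau)^2}.
\end{equation}
Here $\tau$ is the tolerance of the singular vector computations.

Our main result is an algorithm that, when $R$ is also $\sigma$-strongly convex and $\kappa=\beta/\sigma$, achieves
\begin{equation}\label{eq:ours}
R(A)\le R(\bA)+\frac{\beta\,\|\bA-[\bA]_k\|_\tr^2}{2(r-\kappa k)}+\epsilon
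\end{equation}
for every $\bA$ and every $k<r/\kappa$. The matrix $[\bA]_k$ is the best rank-$k$ approximation of $\bA$, and $\epsilon$ affects only the running time. Thus a leading component of the competitor can be removed from the error at a price of $\kappa$ units of rank. For a competitor of rank $k$, rank $\lceil\kappa k\rceil$ leaves only the error $\epsilon$. The case $k=0$ needs no strong convexity and improves (\ref{eq:geco}) by a factor tending to four.

We prove that no algorithm making subexponentially many queries improves on (\ref{eq:ours}), in either the factor $1/2$ or the price $\kappa$. We then extend both the algorithmic result and the lower bound to restricted strong convexity.

The idea behind (\ref{eq:ours}) is to remove the quadratic $\frac\sigma2\|A\|^2$ from $R$ and replace it by a convex penalty that pays for reducing the rank afterwards. With the right rounding procedure, this penalty can be taken equal to the removed quadratic on all matrices of rank at most $r/\kappa$.

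\subsection{Related work}

For competitors of rank $k$, \cite{SGS} derived from (\ref{eq:geco}) the rank bound $O(\kappa kR(0)/\epsilon)$, assuming strong convexity only over the singular directions of $\bA$. With a rank-restricted condition number, Axiotis and Sviridenko \cite{AS21} proved the bounds $O(\kappa k\log(1/\epsilon))$ for GECO and $O(\kappa^2k)$ for local search. They later obtained $O(k(\kappa+\log(1/\epsilon)))$ by adaptive regularization \cite{AS22}.

The strongest guarantee we know of is due to Liu and Barber \cite{LB}. Gradient descent with a suitable thresholding operator succeeds when $r>(2\kappa-1)k$, for both sparsity and rank. Their $\kappa$ is defined by smoothness and strong convexity between all pairs of matrices of rank at most $r$. They also show that, with step size $1/\beta$, no thresholding operator does better. Our algorithms go below this barrier, and they need smoothness only along directions of rank one or two. That smoothness constant can be smaller than theirs by a factor of order $r$ (Section~\ref{sec:reg}).

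On the negative side, Lin, Mirrokni and Woodruff \cite{LMW} rule out sparsity $O(\kappa^{1-\gamma}k)$ for sparse least squares, for each fixed $\gamma>0$, assuming a Small-Set Expansion Hypothesis. Like theirs, our hard instances combine a linear reward with a hidden direction of low curvature. Our bound concerns queries rather than running time, and it is unconditional and exact. Hiding a random direction from an oracle is a standard device in the tradition of \cite{NY}.

Several of our tools are borrowed. The penalty is a squared spectral $k$-support norm \cite{AFS,MPS}, and we minimize it by a generalized conditional gradient method \cite{Bach}. For vectors, relaxations of this kind have been rounded in \cite{PWE,XD}, and recently by Yi and Li \cite{YL}, whose bounds for ridge regression depend on the rank of the design matrix. For $\sigma=0$ our rounding is essentially a derandomization of Maurey's sampling argument, which was applied to smooth losses in \cite{SSZ}. Its rescaling step is that of Brewer's sampling scheme \cite{Brewer}. Our second algorithm uses pivotal sampling \cite{DT} with the probabilities that give minimum-variance unbiased low-rank approximations \cite{Benzing,BCH}.

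\section{The RECO algorithm}

We call the algorithm RECO, for Relax and Extract COmponents. We write $\|\cdot\|$, $\|\cdot\|_\tr$ and $\|\cdot\|_\op$ for the Frobenius, trace and operator norms. A singular value decomposition (SVD) is written $X=\sum_{i=1}^m x_iZ_i$, where $x_i\ge0$ and $Z_i=u_iv_i^T$.

Fix $\beta>0$, $\sigma\in[0,\beta]$ and an integer $r\ge1$. Define
\[
g(X)=R(X)-\frac\sigma2\|X\|^2,\qquad
\Omega(X)=\min_{w\in\W}\sum_i\frac{x_i^2}{2w_i},\qquad
\W=\Big\{w\in\reals_+^m:\ \sigma w_i\le1,\ \beta\sum_iw_i\le r\Big\},
\]
with $0/0=0$. For $\sigma=0$ we have $\Omega(X)=\beta\|X\|_\tr^2/(2r)$.

The first phase of RECO approximately minimizes $g+\Omega$. Let $w^*\in\W$ be obtained by making $w_1,w_2,\dots$ in turn as large as possible, and let $q$ be its number of nonzero entries. Then $q=1$ if $\sigma=0$, and $q\le\lceil r/\kappa\rceil$ otherwise. The routine $\mathrm{ApproxSV}(G,q,\tau)$ returns orthonormal $u_1,\dots,u_q$ and orthonormal $v_1,\dots,v_q$ such that $u_i^TGv_i$ is at least $1-\tau$ times the $i$th largest singular value of $G$.

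The second phase reduces the rank. If $\rank(X)>r$, let $t_r(X)$ be the unique $t>0$ with
\begin{equation}\label{eq:t}
\sum_i\min\{1,x_i/t\}=r,
\end{equation}
and otherwise let $t_r(X)=0$. Singular values of size at least $t$ are kept. By (\ref{eq:t}), the others sum to an integer multiple of $t$. We repeatedly raise one of them to $t$, chosen greedily, and shrink the remaining ones so that the sum is preserved.

\begin{algorithm}[ht]
\caption{RECO}
\begin{algorithmic}[1]
\STATE {\bf Input:} $R,\beta,\sigma$; rank $r$; number of iterations $T$; tolerance $\tau\in[0,1)$
\STATE $X=0$, $\omega=0$
\FOR{$T$ iterations}
\STATE $G=\nabla g(X)$, \ $(u_i,v_i)_{i\le q}=\mathrm{ApproxSV}(G,q,\tau)$, \ $c_i=u_i^TGv_i$
\STATE $S=-\sum_{i\le q}w_i^*c_iu_iv_i^T$, \ $\nu=\frac12\sum_{i\le q}w_i^*c_i^2$, \ $\Gamma=\inner{G,X}+\omega+\nu$
\STATE If $\Gamma>0$, set $\eta=\min\{1,\Gamma/(4r(\nu+\omega))\}$ and $(X,\omega)\leftarrow(1-\eta)(X,\omega)+\eta(S,\nu)$
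\ENDFOR
\STATE If $\rank(X)\le r$, return $A=X$
\STATE Compute an SVD $X=\sum_ix_iZ_i$; \ $t=t_r(X)$, \ $J=\{i:0<x_i<t\}$, \ $p_0=\sum_{i\in J}x_i/t$
\FOR{$p=p_0,p_0-1,\dots,1$}
\STATE Choose $i\in J$ minimizing $\inner{\nabla g(X-\frac1p\sum_{j\in J}x_jZ_j),Z_i}$, and remove $i$ from $J$
\STATE $x_j\leftarrow x_j\,(p-1)t/(pt-x_i)$ for $j\in J$; \ then $x_i\leftarrow t$ and $X\leftarrow\sum_{j=1}^mx_jZ_j$
\ENDFOR
\STATE Return $A=X$
\end{algorithmic}
\end{algorithm}

RECO uses at most $T+r$ gradients, $T$ calls to ApproxSV, and one SVD of a matrix of rank at most $qT$.

\subsection{A variant for restricted strong convexity}\label{sec:variant}

If $R$ is strongly convex only on matrices of low rank, then $g$ need not be convex. In this case we evaluate gradients only at random low-rank approximations of the iterate.

The \emph{pivotal rounding} $\Piv_s(X)$ is defined as follows. Take an SVD of $X$ and let $t=t_s(X)$. While at least two coefficients lie in $(0,t)$, choose an ordered pair $x_i,x_j$ of them uniformly at random, and put $a=\min\{t,x_i+x_j\}$ and $b=x_i+x_j-a$. Replace $(x_i,x_j)$ by $(a,b)$ with probability $(x_i-b)/(a-b)$, and by $(b,a)$ otherwise. Return the final $\sum_ix_iZ_i$.

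\emph{Restricted RECO} takes integers $1\le k\le r\le s$ and parameters $0<\sigma\le\beta$. Let $D=2\|\nabla R(0)\|/\sigma$ and $\eta=1/(3\beta m\sqrt T)$, and let $\Pi$ be the projection onto $\{X:\|X\|\le D\}$. Put
\[
W(X)=\sum_{i:\,x_i>0}\big(t_k(X)-x_i\big)_+Z_i .
\]
Starting from $X_1=0$, for $j=1,\dots,T$ set
\[
Y_j=\Piv_s(X_j),\qquad A_j=\Piv_r(Y_j),\qquad
X_{j+1}=\Pi\big(X_j-\eta(\nabla R(Y_j)+\sigma W(X_j))\big).
\]
The output $A$ is the $A_j$ with the smallest objective value.

\section{Analysis}

We state two guarantees and then a lower bound for each. The proofs are in the Appendix. Let $\D_R(B,A)=R(B)-R(A)-\inner{\nabla R(A),B-A}$.

\begin{definition}[smoothness]
$R$ is $(\beta,d)$-smooth if $\D_R(A+H,A)\le\frac\beta2\|H\|^2$ for all $A$ and all $H$ of rank at most $d$.
\end{definition}

The assumption of \cite{SGS} is $(\beta,1)$-smoothness. For convex $R$ it implies $(2\beta,2)$-smoothness (Lemma~\ref{lem:trace}).

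\begin{definition}[strong convexity]
$R$ is $\sigma$-strongly convex if $\D_R(B,A)\ge\frac\sigma2\|B-A\|^2$ for all $A,B$. It is $\sigma$-strongly convex at ranks $(s,k)$ if this holds whenever $\rank(A)\le s$ and $\rank(B)\le k$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $R$ be convex and $(\beta,1)$-smooth, and let $A$ be the output of RECO. Then $\rank(A)\le r$, and the following hold for every $\bA$, with $\Delta=(R(0)-R(\bA))_+$.
\begin{enumerate}
\item[(a)] If RECO is run with $\sigma=0$, then
\[
R(A)\le R(\bA)+\frac{\beta\|\bA\|_\tr^2}{2r(1-\tau)^2}+\frac{24r\Delta}{T}.
\]
\item[(b)] If $R$ is $\sigma$-strongly convex with $\sigma>0$, and RECO is run with this $\sigma$ and $\tau=0$, then for every integer $0\le k<r/\kappa$,
\[
R(A)\le R(\bA)+\frac{\beta\|\bA-[\bA]_k\|_\tr^2}{2(r-\kappa k)}+\frac{24r\Delta}{T}.
\]
Moreover, if $r\ge\kappa\,\rank(\bA)$, then $R(A)\le R(\bA)+24r\Delta/T$.
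\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rsc}
Let $R$ be convex, $(\beta,2)$-smooth, and $\sigma$-strongly convex at ranks $(s,k)$. Let $\kappa=\beta/\sigma$, and suppose that $k\le r\le s$ and
\begin{equation}\label{eq:phase}
\frac{\kappa}{r}+\frac{\kappa-1}{s}\le\frac1k .
\end{equation}
Then Restricted RECO returns a matrix $A$ of rank at most $r$. For every $\bA$ of rank at most $k$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(A)\le R(\bA)+\frac{\beta mD^2\big(3+10\sqrt{\ln(1/\delta)}\big)}{\sqrt T}.
\]
\end{theorem}

For $s=r$, condition (\ref{eq:phase}) reads $r\ge(2\kappa-1)k$. This is the ratio of \cite{LB}, now with the rank-two smoothness constant. For $s=2r$ it reads $r\ge(3\kappa-1)k/2$, and the threshold tends to $\kappa k$ as $s$ grows. If only $(\beta,1)$-smoothness is known, then $s=r\ge(4\beta/\sigma-1)k$ suffices.

We turn to optimality. The constant in Theorem~\ref{thm:main}(a), at $\tau=0$, cannot be improved by any matrix of rank $r$. Indeed, take $R(A)=\frac\beta2\|A\|^2-\frac{\beta M}{r}\tr A$ on $n\times n$ matrices and $\bA=\frac MnI$, so that $\|\bA\|_\tr=M$. If $\rank(A)\le r$, then $(\tr A)^2\le r\|A\|^2$, and hence $R(A)-R(\bA)\ge\frac{\beta M^2}{2r}-\frac{\beta M^2}{2n}$.

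For competitors of low rank the obstruction is computational. A \emph{query} at a matrix, of any rank and norm, returns the value and gradient of $R$ there.

\begin{definition}[out of reach]
An error $\epsilon$ is out of reach at rank $r$ for a class of pairs $(R,\bA)$ if there are $c_1,C_1>0$ such that, for all large $n$, some distribution on pairs in the class, over $n\times n$ matrices, has the following two properties. First, $R(0)-R(\bA)\le C_1$ and $\|\nabla R(0)\|_\op\le C_1$. Second, every randomized algorithm that makes at most $e^{c_1n}$ queries and returns $A$ of rank at most $r$ has $R(A)\le R(\bA)+\epsilon$ with probability at most $e^{-c_1n}$.
\end{definition}

The first property ensures that $\Delta$ and $D$ in our upper bounds are at most polynomial in $n$ on the hard instances.

\begin{theorem}\label{thm:lower}
Fix $\beta>\sigma>0$, $\kappa=\beta/\sigma$, and integers $1\le k\le r$.
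\begin{enumerate}
\item[(a)] Consider pairs for which $R$ is $(\beta,n)$-smooth and $\sigma$-strongly convex, and $\|\bA-[\bA]_k\|_\tr\le M$. If $r<\kappa k$, every $\epsilon>0$ is out of reach at rank $r$, even for $M=0$. If $r>\kappa k$, every positive $\epsilon<\beta M^2/(2(r-\kappa k))$ is out of reach at rank $r$.
\item[(b)] Let $s\ge r$. Consider pairs for which $R$ is convex, $(\beta,2)$-smooth and $\sigma$-strongly convex at ranks $(s,k)$, and $\rank(\bA)\le k$. Every $\epsilon>0$ is out of reach at rank $r$ if
\begin{equation}\label{eq:hard}
\Big(1-\frac4{\sqrt s}\Big)\Big(\frac\kappa r+\frac{\kappa-1}{s}\Big)>\frac1k .
\end{equation}
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main}(b) and~\ref{thm:lower}(a) together show that, for every $k$ and every $\kappa>1$, the least rank at which polynomially many queries suffice is $\lceil\kappa k\rceil$.

\section{Application I: Matrix Completion and Robust Approximation}

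Suppose that a matrix $Y$ is observed on a set $E$ of entries. Let $L$ be a convex loss with $\ell$-Lipschitz derivative, and consider
\[
R(A)=\frac1{|E|}\sum_{(i,j)\in E}L(A_{ij}-Y_{ij})+\frac\sigma2\|A\|^2 .
\]
The squared loss has $\ell=2$, and the Huber loss used for robust approximation has $\ell=1$. Summing the quadratic upper bounds for $L$ shows that $R$ is $(\sigma+\ell/|E|,1)$-smooth. It is also $\sigma$-strongly convex, so Theorem~\ref{thm:main} applies.

\begin{corollary}
Let $\sigma>0$, $r=k+\lceil\ell k/(\sigma|E|)\rceil$ and $\rank(\bA)\le k$. After $T\ge24r\Delta/\epsilon$ iterations with $\tau=0$, RECO returns $A$ of rank at most $r$ with $R(A)\le R(\bA)+\epsilon$.
\end{corollary}

Nothing is assumed about $E$ or $Y$. The guarantee of \cite{LB} needs $r>k+2\ell k/(\sigma|E|)$, so up to rounding the excess rank is halved.

\section{Application II: Regression with Matrix Covariates}\label{sec:reg}

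Given examples $(C_i,y_i)$ with $\|C_i\|_\op\le1$ and a loss $L$ as above, let
\[
R(A)=\frac1N\sum_{i=1}^NL(\inner{C_i,A}-y_i)+\frac\sigma2\|A\|^2 .
\]
Since $|\inner{C_i,H}|\le\|H\|$ when $H$ has rank one, $R$ is $(\sigma+\ell,1)$-smooth.

\begin{corollary}
The conclusion of the previous corollary holds for this objective with $r=k+\lceil\ell k/\sigma\rceil$.
\end{corollary}

Here the weaker smoothness assumption matters. With $L(z)=\ell z^2/2$ and the single covariate $C_1=I$, the smoothness constant between matrices of rank $r\le m$ is at least $\sigma+\ell r$. The condition of \cite{LB} then requires $r>(1+2\ell r/\sigma)k$, which has no solution once $2\ell k\ge\sigma$.

\section{Discussion}

We have determined the rank that efficient first-order algorithms need: exactly under strong convexity, and up to a factor $1-4/\sqrt s$ in (\ref{eq:phase}) under restricted strong convexity. The improvement is in rank and not in speed. RECO takes more iterations than GECO, and its intermediate iterate may have high rank. Restricted RECO computes a full SVD in each iteration. Both need time polynomial in $1/\epsilon$, whereas the method of \cite{LB} converges linearly. We have not evaluated the algorithms experimentally. It would be useful to reach the same ranks with a linearly convergent method that stores only low-rank matrices.

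\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

In both parts of the theorem, $g$ is convex and $(\beta-\sigma,1)$-smooth.

The function $\Omega$ is convex. As a function of the vector $x$ it is a partial minimum of a jointly convex function, and it is invariant under signed permutations. Any convex function with this invariance gives a convex matrix function when applied to the singular values \cite{Lewis}. The constraints on $w$ and the Cauchy--Schwarz inequality also give
\begin{equation}\label{eq:Omega}
\Omega(X)\ge\frac\sigma2\|X\|^2,\qquad \Omega(X)\ge\frac{\beta}{2r}\|X\|_\tr^2 .
\end{equation}

\begin{lemma}\label{lem:trace}
If $f$ is convex and $(\gamma,1)$-smooth, then $\D_f(A+H,A)\le\frac\gamma2\|H\|_\tr^2$ for all $A,H$.
\end{lemma}
\begin{proof}
By the SVD, $H$ is a convex combination of rank-one matrices of norm $\|H\|_\tr$. The function $\D_f(\cdot,A)$ is convex.
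\end{proof}

The next lemma shows that the penalty pays for the rounding.

\begin{lemma}\label{lem:round}
Let $X$ be the matrix at the end of the first phase. Then $\rank(A)\le r$ and $R(A)\le g(X)+\Omega(X)$.
\end{lemma}
\begin{proof}
If $\rank(X)\le r$, this follows from (\ref{eq:Omega}). Otherwise let $I=\{i:x_i\ge t\}$. By (\ref{eq:t}), $p_0=r-|I|$. At the start of step $p$ of the second loop we have $\sum_{j\in J}x_j=pt$ and $x_j<t$ for all $j\in J$. This invariant is preserved because the coefficients remaining in $J$ are multiplied by $(p-1)t/(pt-x_i)\le1$.

Consider one step, with current matrix $B$. Put $U=\frac1p\sum_{j\in J}x_jZ_j$, which is a convex combination of the matrices $tZ_j$, $j\in J$. Let $G=\nabla g(B-U)$ and $B'=B-U+tZ_i$, where $i$ is the chosen index. By smoothness, the choice of $i$, and convexity,
\begin{align*}
g(B')&\le g(B-U)+\inner{G,tZ_i}+\tfrac{\beta-\sigma}2t^2\\
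&\le g(B-U)+\inner{G,U}+\tfrac{\beta-\sigma}2t^2
\ \le\ g(B)+\tfrac{\beta-\sigma}2t^2 .
\end{align*}
Along the segment from $B$ to $B'$, the coefficients outside $J$ are fixed, those in $J$ sum to $pt$, and those in $J\setminus\{i\}$ are scaled by a common factor. The coefficient of $Z_i$ starts below $t$ and ends at or above $t$. The updated matrix is therefore the point of this segment at which that coefficient equals $t$. By convexity, the step increases $g$ by at most $\frac{\beta-\sigma}2t^2$.

At the end, the nonzero coefficients are those in $I$ and $p_0$ others equal to $t$. Hence $\rank(A)=r$ and $\|A\|^2=\sum_{i\in I}x_i^2+p_0t^2$, so
\begin{equation}\label{eq:round}
R(A)\le g(X)+\frac\sigma2\sum_{i\in I}x_i^2+\frac\beta2p_0t^2 .
\end{equation}

Now let $x_i$ denote the original singular values of $X$, and let $w$ attain $\Omega(X)$. Since $\beta\sum_iw_i\le r$,
\[
\Omega(X)\ge\sum_i\Big(\frac{x_i^2}{2w_i}+\frac{\beta^2t^2w_i}2\Big)-\frac\beta2rt^2 .
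\]
Each term with $i\notin I$ is at least $\beta tx_i$, so these terms contribute at least $\beta p_0t^2$. For $i\in I$ we use $x_i\ge t$ and $1/w_i\ge\sigma$ to get
\[
\frac{x_i^2}{2w_i}+\frac{\beta^2t^2w_i}2\ge\frac\sigma2x_i^2+\frac{t^2}2\Big(\frac1{w_i}+\beta^2w_i-\sigma\Big)\ge\frac\sigma2x_i^2+\frac{t^2}2(2\beta-\sigma)\ge\frac\sigma2x_i^2+\frac\beta2t^2 .
\]
As $r=|I|+p_0$, we obtain $\Omega(X)\ge\frac\sigma2\sum_{i\in I}x_i^2+\frac\beta2p_0t^2$. Together with (\ref{eq:round}), this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cg}
Let $\rho=(1-\tau)^2$ and $\bar F=g(\bA)+\Omega(\bA)/\rho$. At the end of the first phase, $g(X)+\Omega(X)\le\bar F+24r\Delta/T$.
\end{lemma}
\begin{proof}
The weights $w^*$ show that $\Omega(S)\le\nu$. By convexity, $\Omega(X)\le\omega$ throughout. Write
\[
F=g(X)+\omega,\qquad d=R(0)-F,\qquad e=F-\bar F,
\]
and use a superscript $+$ for values after an iteration. By (\ref{eq:Omega}) we have $\bar F\ge R(\bA)$, so $d+e\le\Delta$.

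\emph{The quantity $\Gamma$ bounds the error.} Let $s_i$ and $\bar a_i$ be the singular values of $G$ and $\bA$ in decreasing order, and let $w$ attain $\Omega(\bA)$. The vector $w^*$ maximizes $\sum_iw_is_i^2$ over $\W$. By von Neumann's trace inequality,
\[
-\inner{G,\bA}\le\sum_is_i\bar a_i\le\sum_i\Big(\frac{\rho w_is_i^2}2+\frac{\bar a_i^2}{2\rho w_i}\Big)\le\nu+\frac{\Omega(\bA)}\rho .
\]
Convexity of $g$ then gives $e\le\inner{G,X-\bA}+\omega-\Omega(\bA)/\rho\le\Gamma$.

\emph{Progress in one iteration.} If $\Gamma\le0$, nothing changes. Let $\Gamma>0$. Then $\nu+\omega>0$, since otherwise $X=0$ and $\Gamma=0$. By (\ref{eq:Omega}), $\frac\beta2\|S-X\|_\tr^2\le2r(\nu+\omega)$. Since $\inner{G,S}=-2\nu$, Lemma~\ref{lem:trace} yields
\begin{equation}\label{eq:progress}
F^+\le F-\eta\Gamma+2r\eta^2(\nu+\omega)\le F-\eta\Gamma/2 .
\end{equation}
In particular $d$, which starts at $0$, never decreases.

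\emph{Bounding $\nu$ and $\omega$.} Convexity gives $-\inner{G,X}\le g(0)-g(X)$, so $\nu\le\Gamma+d$. We claim that $\omega\le2d$ throughout. This holds initially, and by induction and (\ref{eq:progress}),
\[
\omega^+\le(1-\eta)2d+\eta d+\eta\Gamma\le2d+2(d^+-d)=2d^+ .
\]
Thus $\nu+\omega\le\Gamma+3d$. Whenever $e>0$, it follows that
\[
e-e^+\ge\frac{\eta\Gamma}2\ge\frac{\Gamma^2}{8r(\Gamma+3d)}\ge\frac{e^2}{8r(e+3d)}\ge\frac{e^2}{24r\Delta}.
\]
If the final $e$ is positive, then $1/e$ grew by at least $1/(24r\Delta)$ in each iteration. Hence $e\le24r\Delta/T$.
\end{proof}

The last two lemmas give
\[
R(A)\le R(\bA)+\frac{\Omega(\bA)}{(1-\tau)^2}-\frac\sigma2\|\bA\|^2+\frac{24r\Delta}T .
\]
For $\sigma=0$ this is part (a). For part (b), suppose first that $r\ge\kappa\,\rank(\bA)$. Assigning weight $1/\sigma$ to each nonzero singular value is then feasible, so $\Omega(\bA)=\frac\sigma2\|\bA\|^2$.

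It remains to treat $k<r/\kappa$ with $M=\sum_{i>k}\bar a_i>0$. Put $\theta=(r-\kappa k)/(\beta M)$. Take $w_i=1/\sigma$ for $i\le k$ and $w_i=\min\{1/\sigma,\theta\bar a_i\}$ for $i>k$. Then $w\in\W$. Indices with $w_i=1/\sigma$ contribute nothing to $\sum_i(\bar a_i^2/(2w_i)-\sigma\bar a_i^2/2)$, so
\[
\Omega(\bA)-\frac\sigma2\|\bA\|^2\le\sum_{i>k}\frac{\bar a_i}{2\theta}=\frac{\beta M^2}{2(r-\kappa k)} .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rsc}}

For an integer $d\ge1$, let $V_d(X)=\sum_ix_i(t_d(X)-x_i)_+$. Part (iii) of the following lemma is what allows a gradient at the rounded matrix to be used at the unrounded one.

\begin{lemma}\label{lem:piv}
Let $R$ be $(\beta,2)$-smooth and $Y=\Piv_d(X)$. Then:
\begin{enumerate}
\item[(i)] $\rank(Y)\le d$, \ $\|Y\|_\tr=\|X\|_\tr$, \ $\E Y=X$, \ and $\E\|Y-X\|^2=V_d(X)$;
\item[(ii)] $\E R(Y)\le R(X)+\frac\beta2V_d(X)$;
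\item[(iii)] $\E\inner{\nabla R(Y),Y-X}\le\beta V_d(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\rank(X)\le d$, then $Y=X$ and $V_d(X)=0$. Otherwise let $t=t_d(X)$. Each step preserves the sum of the coefficients and the mean of each, and moves at least one coefficient to $0$ or $t$. The coefficients in $(0,t)$ always sum to an integer multiple of $t$, so none remains at the end. By (\ref{eq:t}), $Y$ has rank $d$. A coefficient $x_i<t$ ends in $\{0,t\}$ with mean $x_i$, so its variance is $x_i(t-x_i)$. This proves (i).

Write $Y-X=\sum_{l=1}^mH_l$, where $H_l$ is the increment at step $l$, and is zero after termination. These are martingale differences of rank at most two, so $\sum_l\E\|H_l\|^2=V_d(X)$. Applying smoothness to each step gives (ii).

For (iii), condition on the history before step $l$ and on the pair $(i,j)$ chosen at that step. Let $p$ be the probability of the outcome $(a,b)$, and let $Z=Z_i-Z_j$. Then $H_l=(1-p)(a-b)Z$ with probability $p$, and $H_l=-p(a-b)Z$ otherwise.

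Let $Y'=\sum_hy_hZ_h$ be the final matrix when the process continues from $(a,b)$, and let $Y''$ be $Y'$ with $y_i$ and $y_j$ exchanged. The procedure treats all indices symmetrically, so $Y''$ has the law of the final matrix when the process continues from $(b,a)$. Either $a=t$, in which case $y_i=t$, or $b=0$, in which case $y_j=0$. Thus $y_i\ge y_j$ always. Also $\E(y_i-y_j)=a-b$.

We have $Y'-Y''=(y_i-y_j)Z$ and $\|Z\|^2=2$. Adding the two smoothness inequalities between $Y'$ and $Y''$ gives
\[
\inner{\nabla R(Y')-\nabla R(Y''),Z}\le2\beta(y_i-y_j).
\]
Therefore, conditionally,
\begin{align*}
\E\inner{\nabla R(Y),H_l}&=p(1-p)(a-b)\,\E\inner{\nabla R(Y')-\nabla R(Y''),Z}\\
&\le2\beta p(1-p)(a-b)^2=\beta\,\E\|H_l\|^2 .
\end{align*}
Taking expectations and summing over $l$ proves (iii).
\end{proof}

\begin{lemma}\label{lem:V}
For every $X$:
\begin{enumerate}
\item[(i)] $dV_d(X)\le kV_k(X)$ whenever $d\ge k$;
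\item[(ii)] $\E V_r(\Piv_s(X))=V_r(X)-V_s(X)$ whenever $r\le s$;
\item[(iii)] $V_k(X)\le\|X-\bA\|^2+2\inner{W(X),X-\bA}$ whenever $\rank(\bA)\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the argument $X$ from $t_d$ and $V_d$.

(i) We may assume $\rank(X)>d$. Then $t_d\le t_k$, and
\[
dt_d=\sum_i\min\{t_d,x_i\}\le\sum_i\min\{t_k,x_i\}=kt_k.
\]
Hence $d(t_d-x_i)_+\le k(t_k-x_i)_+$ for each $i$.

(ii) The cases $r=s$ and $\rank(X)\le s$ are immediate. Otherwise let $Y=\Piv_s(X)$. The modified coefficients stay in $[0,t_s]\subseteq[0,t_r]$ and keep their sum. So $t_r(Y)=t_r$ and $V_r(Y)=V_r+\|X\|^2-\|Y\|^2$. Now apply Lemma~\ref{lem:piv}(i).

(iii) If $\rank(X)\le k$, then $V_k=0$ and $W(X)=0$. Otherwise let $t=t_k$. The nonzero singular values of $N=X+W(X)$ are $\max\{x_i,t\}$ for $x_i>0$. By (\ref{eq:t}), the squares of the $k$ largest of them sum to
\[
\sum_{x_i\ge t}x_i^2+t\sum_{x_i<t}x_i=\|X\|^2+V_k.
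\]
Von Neumann's inequality gives $2\inner{N,\bA}-\|\bA\|^2\le\|X\|^2+V_k$. Since $\inner{W(X),X}=V_k$, the right side of (iii) equals $\|X\|^2+2V_k+\|\bA\|^2-2\inner{N,\bA}$, which is at least $V_k$.
\end{proof}

We now prove the theorem. Condition on the history up to $X=X_j$. Write $Y=Y_j$, $V_d=V_d(X)$ and $\xi_j=\nabla R(Y)+\sigma W(X)$. Strong convexity at ranks $(s,k)$ gives
\[
R(Y)\le R(\bA)+\inner{\nabla R(Y),Y-X}+\inner{\nabla R(Y),X-\bA}-\frac\sigma2\|Y-\bA\|^2 .
\]
By Lemma~\ref{lem:piv}(i) and (iii),
\[
\E R(Y)\le R(\bA)+\beta V_s+\E\inner{\nabla R(Y),X-\bA}-\frac\sigma2\big(V_s+\|X-\bA\|^2\big).
\]
Lemmas~\ref{lem:piv}(ii) and~\ref{lem:V}(ii) give $\E R(A_j)\le\E R(Y)+\frac\beta2(V_r-V_s)$. Hence
\[
\E R(A_j)-R(\bA)\le\E\inner{\nabla R(Y),X-\bA}+\frac{\beta V_r+(\beta-\sigma)V_s}2-\frac\sigma2\|X-\bA\|^2 .
\]
By Lemma~\ref{lem:V}(i) and (\ref{eq:phase}), $\beta V_r+(\beta-\sigma)V_s\le\sigma V_k$. Lemma~\ref{lem:V}(iii) now shows that
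\[
e_j=R(A_j)-R(\bA)-\inner{\xi_j,X_j-\bA}
\]
has nonpositive conditional expectation.

The rest is the usual analysis of stochastic gradient descent. Since $A_1=0$, we may assume $R(\bA)<R(0)$. Strong convexity between $0$ and $\bA$ then gives $\|\bA\|\le D$. The matrices $X_j,Y_j,A_j$ have the same trace norm, which is at most $\sqrt mD$.

A convex function with $\D_R(A+H,A)\le\frac\beta2\|H\|_\tr^2$ has a gradient that is $\beta$-Lipschitz from the trace norm to its dual, the operator norm \cite[Theorem 2.1.5]{Nes}. By Lemma~\ref{lem:trace}, therefore, $\|\nabla R(Y_j)\|\le\sigma D/2+\beta mD$. Also $\|W(X_j)\|\le\sqrt m\,t_k(X_j)\le\sqrt m\|X_j\|_\tr\le mD$. So $\|\xi_j\|\le3\beta mD$. Summing the inequalities
\[
\|X_{j+1}-\bA\|^2\le\|X_j-\bA\|^2-2\eta\inner{\xi_j,X_j-\bA}+\eta^2\|\xi_j\|^2
\]
gives $\sum_j\inner{\xi_j,X_j-\bA}\le3\beta mD^2\sqrt T$.

Finally, $|R(A_j)-R(0)|\le\beta mD^2$ by convexity and Lemma~\ref{lem:trace}, and $|\inner{\xi_j,X_j-\bA}|\le6\beta mD^2$. Each $e_j$ thus lies in a fixed interval of length $14\beta mD^2$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
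\[
\sum_je_j\le10\beta mD^2\sqrt{T\ln(1/\delta)}.
\]
Add the two sums, divide by $T$, and use $R(A)\le\frac1T\sum_jR(A_j)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Both parts use one construction. Its parameters $b>c>0$, $K,M\ge0$, $\lambda>0$ and $\delta\in(0,1)$ do not depend on $n$. Let $P$ be the orthogonal projection onto a uniformly random $k$-dimensional subspace of $\reals^n$, and let $Q=P/\sqrt k$, so that $\|Q\|=1$. Put $a=\lambda/(b-c(1-\delta)^2)$ and define
\begin{align*}
R_0(A)&=\frac b2\|A\|^2-\lambda\,\tr A+\frac K2(\tr A-ak-M)^2, &
\phi(A)&=\inner{Q,A}-\delta\|A\|,\\
R(A)&=R_0(A)-\frac c2\,\phi(A)_+^2, &
\bA&=aP+\frac M{n-k}(I-P).
\end{align*}
Then $\|\bA-[\bA]_k\|_\tr\le\|\bA-aP\|_\tr=M$.

\begin{lemma}\label{lem:curv}
$R$ is continuously differentiable, and for all $A,H$,
\[
-c\inner{Q,H}^2-3c\delta\|H\|^2\ \le\ 2\D_R(A+H,A)-b\|H\|^2-K(\tr H)^2\ \le\ c\delta\|H\|^2 .
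\]
\end{lemma}
\begin{proof}
The function $h=\frac12\phi_+^2$ is continuously differentiable. Its gradient vanishes wherever $\phi\le0$, including at the origin. Where $\phi(A)>0$, put $\hat A=A/\|A\|$. The second derivative of $h$ in direction $H$ is then
\[
\big(\inner{Q,H}-\delta\inner{\hat A,H}\big)^2-\frac{\delta\phi(A)}{\|A\|}\big(\|H\|^2-\inner{\hat A,H}^2\big).
\]
Since $\phi(A)\le\|A\|$, this lies between $-\delta\|H\|^2$ and $\inner{Q,H}^2+3\delta\|H\|^2$. As $\phi$ is concave, the set $\{\phi>0\}$ meets each line in an interval, and $h$ vanishes on the rest of the line. Integrating twice along the segment from $A$ to $A+H$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:hide}
For these pairs $(R,\bA)$, every positive $\epsilon$ smaller than
\[
\epsilon_0=\lambda M+\frac{\lambda^2}2\Big(\frac{k}{b-c(1-\delta)^2}-\frac rb\Big)
\]
is out of reach at rank $r$.
\end{lemma}
\begin{proof}
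Fix $A$ with $\|A\|=1$. Write $P=\sum_{i=1}^ku_iu_i^T$, where each $u_i$ is uniform on the unit sphere. On the sphere, $u\mapsto u^TAu$ is $2$-Lipschitz and has mean $\tr A/n\le n^{-1/2}$. By L\'evy's concentration inequality, it exceeds its mean by $z$ with probability at most $2e^{-c_2nz^2}$, where $c_2>0$ is an absolute constant. If $\phi(A)>0$, then $u_i^TAu_i>\delta/\sqrt k$ for some $i$. Hence there is $c_1>0$, depending only on $k$ and $\delta$, such that $\Pr[\phi(A)>0]\le e^{-3c_1n}$ for all large $n$. By homogeneity this holds for every fixed $A$.

Fix the random bits of the algorithm and run it on $R_0$. Its queries and its output do not depend on $P$. By a union bound, $\phi\le0$ at all these points except with probability $(e^{c_1n}+1)e^{-3c_1n}\le e^{-c_1n}$. On that event $R$ and $R_0$ have the same values and gradients at these points, so the run on $R$ is identical. Since $(\tr A)^2\le r\|A\|^2$, its output satisfies
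\[
R(A)=R_0(A)\ge\frac{b(\tr A)^2}{2r}-\lambda\,\tr A\ge-\frac{\lambda^2r}{2b}.
\]

On the other hand, $\tr\bA=ak+M$, $\inner{Q,\bA}=a\sqrt k$ and $\|\bA\|^2=a^2k+M^2/(n-k)$. So $R(\bA)$ does not depend on $P$, and as $n\to\infty$ it tends to
\[
\frac{b-c(1-\delta)^2}2\,a^2k-\lambda(ak+M)=-\frac{\lambda^2k}{2(b-c(1-\delta)^2)}-\lambda M .
\]
On the event above we therefore have $R(A)-R(\bA)\ge\epsilon_0-o(1)>\epsilon$ for large $n$. Finally, $R(0)=\frac K2(ak+M)^2$ and $\|\nabla R(0)\|_\op=\lambda+K(ak+M)$ do not depend on $n$.
\end{proof}

\paragraph{Part (a).} Take $K=0$, $c=(\beta-\sigma)/(1+4\delta)$ and $b=\beta-c\delta$. Then $b+c\delta=\beta$ and $b-c-3c\delta=\sigma$. By Lemma~\ref{lem:curv}, $R$ is $(\beta,n)$-smooth and $\sigma$-strongly convex. As $\delta\to0$,
\[
\epsilon_0\to\lambda M-\frac{\lambda^2(r-\kappa k)}{2\beta}.
\]
If $r<\kappa k$, this limit is unbounded in $\lambda$, even for $M=0$. If $r>\kappa k$ and $M>0$, the choice $\lambda=\beta M/(r-\kappa k)$ makes it $\beta M^2/(2(r-\kappa k))$. In each case, fix $\lambda$, take $\delta$ small, and apply Lemma~\ref{lem:hide}.

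\paragraph{Part (b).} Let $\zeta=1/\sqrt s$. Condition (\ref{eq:hard}) implies $\zeta<1/4$. Take
\[
M=0,\qquad\gamma=(1-2\zeta)(\beta-\sigma),\qquad K=\zeta\gamma,\qquad b=\sigma+\gamma .
\]
Then $b+2K=\sigma+(1-4\zeta^2)(\beta-\sigma)<\beta$.

The matrix $P-\frac k{s+k}I$ has $k$ singular values equal to $\frac s{s+k}$, and the others equal $\frac k{s+k}$. The squares of its $s+k$ largest singular values sum to $\frac{ks}{s+k}$. So for every $H$ of rank at most $s+k$,
\[
|\inner{Q,H}|\le\sqrt{\frac s{s+k}}\,\|H\|+\frac{\sqrt k}{s+k}\,|\tr H| .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:c0}
c_0\inner{Q,H}^2\le\gamma\|H\|^2+K(\tr H)^2,\qquad\text{where}\quad
\frac1{c_0}=\frac s{(s+k)\gamma}+\frac k{(s+k)^2K}.
\end{equation}
Put $z=1/((s+k)\zeta)$, so that $z\le\zeta$. Using $k\le s$,
\[
c_0-\gamma=\frac{\gamma k(1-z)}{s+kz}\ge\frac{\gamma k}s\cdot\frac{1-\zeta}{1+\zeta}\ge(1-4\zeta)\frac{(\beta-\sigma)k}s .
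\]
Since also $b\ge(1-4\zeta)\beta$, condition (\ref{eq:hard}) yields
\[
c_0-b\Big(1-\frac kr\Big)=(c_0-\gamma)+\frac{bk}r-\sigma\ge(1-4\zeta)\,k\Big(\frac{\beta-\sigma}s+\frac\beta r\Big)-\sigma>0 .
\]
We can therefore fix $c$ with $b(1-k/r)<c<\min\{b,c_0\}$. Then choose $\delta>0$ so small that
\[
c+3c\delta\le b,\qquad b+2K+c\delta\le\beta,\qquad 3c\delta\le(1-c/c_0)\gamma,\qquad c(1-\delta)^2>b(1-k/r).
\]
By Lemma~\ref{lem:curv}, the first inequality makes $R$ convex. The second makes it $(\beta,2)$-smooth, because $(\tr H)^2\le2\|H\|^2$ when $\rank(H)\le2$. The third, together with (\ref{eq:c0}), gives for all $A$ and all $H$ of rank at most $s+k$
\[
2\D_R(A+H,A)\ge\sigma\|H\|^2+\Big(1-\frac c{c_0}\Big)\big(\gamma\|H\|^2+K(\tr H)^2\big)-3c\delta\|H\|^2\ge\sigma\|H\|^2 .
\]
In particular, $R$ is $\sigma$-strongly convex at ranks $(s,k)$. The fourth inequality makes $\epsilon_0$ a positive multiple of $\lambda^2$. Taking $\lambda$ large and applying Lemma~\ref{lem:hide} completes the proof. \qed

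\end{document}
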